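\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ux}{\underline{x}}

\title{A Sharp Computational Barrier for Sparse Signal Recovery from Random DCT Measurements with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a Gaussian sensing matrix, a robust data fidelity recovers a sparse signal at the same rate under Cauchy noise as under Gaussian noise. We show that this fails for the random partial DCT matrix, although the data contain enough information. Consider an $s$-sparse signal of length $n$ and $m$ measurements, where $s\ll m\ll\sqrt n$ are polynomially related and the noise has tail index $\alpha$. We prove that the minimax error is of order $\sqrt{s\log n/m}$ for every $\alpha>0$. If $\alpha\ge2$ or $m\ge s^2$, a convex program attains this error up to logarithms. Otherwise, the best error of a statistical query algorithm with polynomially many queries is $s^{-1/2+o(1)}(s^2/m)^{1/\alpha}$, which is polynomially larger, and improving the exponent requires $n^{\Omega(\log n)}$ queries. We prove the same barrier for low-degree tests, and for every model that combines a symmetric convex data fidelity with the $\ell_{1-2}$ regularization. The hard signals are built from products of Fej\'er kernels with random frequencies.
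\end{abstract}

\section{Introduction}\label{intro}

Compressive sensing aims to reconstruct a signal $\ux\in\R^n$ with at most $s$ nonzero entries from $m\ll n$ noisy linear measurements
$$
b=A\ux+\xi .
$$
Randomly sampled Fourier matrices have been a basic example since the work of Cand\`es et al.\ \cite{CRT}. We consider the random partial DCT matrix
\begin{equation}\label{dct}
A_{ij}=a_j(t_i),\qquad a_j(t):=\sqrt2\cos(2\pi jt),\qquad j=1,\ldots,n,
\end{equation}
where $t_1,\ldots,t_m$ are independent and uniform on $[0,1]$. The noise entries $\xi_i$ are i.i.d.\ and independent of the $t_i$. This matrix has the restricted isometry property once $m$ exceeds $s$ by logarithmic factors. Under Gaussian noise, $\ell_1$-regularized least squares then has an error of order
$$
\Err_0:=\sqrt{s\log n/m},
$$
just as it does for a Gaussian matrix.

When the noise is not Gaussian, the usual remedy is to change the data fidelity. Building on the $\ell_{1-2}$ regularization \cite{YLHX}, Ding et al.\ \cite{DZLX} studied the model
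\begin{equation}\label{model}
\min_{x\in\R^n}\ \Theta(b-Ax)+\lambda(\|x\|_1-\beta\|x\|_2)
\end{equation}
with $\Theta=\|\cdot\|_p$. They chose $p=1$ for heavy-tailed noise and tested the model on a multiple of the matrix (\ref{dct}). Their goal was a model and an efficient algorithm that can cope with heavy and light tails alike. For Gaussian matrices, theory supports this goal: the $\ell_1$ fidelity and the Huber fidelity give the error $O(\Err_0)$ without any moment condition on the noise \cite{Wang,dOrsi}.

For Fourier-type matrices, the standard guarantees ask for either a random signal or many more measurements. Li \cite{Li} and Nguyen and Tran \cite{NT} allow a constant fraction of gross errors with $m$ nearly linear in $s$, provided that the signs of $\ux$ are random; see also the preprint \cite{Su} on exact recovery for prime lengths. Chen and De \cite{CD} treat arbitrary signals with random outliers and bounded dense noise, but they need $s^2$ measurements up to logarithms, even for exhaustive search. The condition $m\gtrsim s^2\log n$ also appears in the fixed-design analysis of Huber regression \cite{SZF}. This leads to the following question: can an efficient algorithm recover every sparse signal from nearly $s$ DCT measurements, however heavy the tails of the noise are?

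We answer this question in the statistical query model, and the answer changes at the tail index $\alpha=2$, where the variance of the noise becomes infinite. Without a limit on computation, the error $O(\Err_0)$ is attainable for every noise distribution. With finite variance, a convex program attains it. However, if $\alpha<2$ and $s\ll m\ll\min\{s^2,\sqrt n\}$, then the best error with polynomially many queries is, up to a factor $s^{o(1)}$,
\begin{equation}\label{rate}
\Err_\alpha:=\frac1{\sqrt s}\Big(\frac{s^2}{m}\Big)^{1/\alpha}=\sqrt{\frac sm}\,\Big(\frac{s^2}{m}\Big)^{1/\alpha-1/2}.
\end{equation}
For example, take Cauchy noise and $m=s^{5/4}$. The minimax error tends to zero like $s^{-1/8+o(1)}$, while the error of such algorithms grows like $s^{1/4+o(1)}$.

The main contribution of this paper is the lower bound in (\ref{rate}), which holds even if the noise distribution is known. Its idea is as follows. An $s$-sparse cosine polynomial can have height $T$ on a set of measure about $1/s$ and be small elsewhere. It then creates about $m/s$ large measurements, while the noise creates about $mT^{-\alpha}$. The first number falls below the square root of the second when $T^\alpha\ll s^2/m$, and the norm $T/\sqrt s$ of the signal gives (\ref{rate}). Familiar concentrated signals, such as Dirac combs, cannot give a computational lower bound, because there are few of them and each can be tested. We therefore multiply about $\log s$ Fej\'er kernels with independent random frequencies. We also multiply by a sparse Gaussian polynomial, so that the large values of the signal are spread out like those of the noise. One moment estimate for this family yields both a statistical query bound and a low-degree bound.

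The second contribution is an estimator that attains the minimax error from nearly $s$ measurements, which shows that the barrier is not statistical. The third concerns model (\ref{model}) on the actual data. We show that no symmetric convex fidelity improves the exponent in (\ref{rate}), even with ideal tuning, and that the Huber fidelity attains it.

Quadratic gaps are known for robust sparse estimation when an adversary may corrupt whole samples \cite{DKS,BB}. A gap is also known for Gaussian regression when the fraction of clean responses tends to zero \cite{DGKLP}. In our problem the matrix is uncorrupted and the noise is independent of it, with a fixed smooth density. To our knowledge, no computational barrier was known in this setting. As is usual for average-case problems, our lower bounds concern specified classes of algorithms, and not all polynomial-time algorithms.

The paper is organized as follows. Section \ref{preli} gives the definitions, the main theorem and some tools. Section \ref{comp} constructs and analyzes the recovery methods. Section \ref{lower} proves the lower bounds and completes the proof of the main theorem. Section \ref{con} contains concluding remarks.

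\section{Preliminaries}\label{preli}

Let $n\ge3$ and $L:=\log(3mn)$. For $x\in\R^n$ put $f_x:=\sum_jx_ja_j$. The functions $a_j$ are orthonormal on $[0,1]$, have mean zero, and are bounded by $\sqrt2$. We write $\|u\|_\T$ for the distance from $u\in\R$ to the nearest integer. For any finite set $Z$ of consecutive integers, summing the geometric series gives
\begin{equation}\label{geom}
\Big|\sum_{k\in Z}e^{2\pi\mathrm{i}ku}\Big|\le\frac1{2\|u\|_\T}.
\end{equation}
Let $\psi_\tau(u):=\max\{-\tau,\min\{u,\tau\}\}$, applied to vectors entrywise, and let $H_\tau(u):=\int_0^u\psi_\tau$ be the Huber function. For a convex $\Theta:\R^m\to\R$, we call $\hat x$ a stationary point of (\ref{model}) if
\begin{equation}\label{stat}
A^\top u=\lambda(y-\beta z)\quad\text{for some } u\in\partial\Theta(b-A\hat x),\ y\in\partial\|\hat x\|_1,\ z\in\partial\|\hat x\|_2 .
\end{equation}
Every local minimizer is stationary.

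The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in Theorem \ref{main} and Section \ref{lower}. There they may depend on $\epsilon$ and on the fixed quantities in the following assumptions.

\begin{assumption}\label{noise}
The noise has a continuously differentiable density $q$, and there are fixed $\alpha>0$ and $C_0\ge1$ such that, for all $u\in\R$,
$$
C_0^{-1}(1+|u|)^{-1-\alpha}\le q(u)\le C_0(1+|u|)^{-1-\alpha},\qquad |q'(u)|\le C_0\,q(u).
$$
\end{assumption}

This covers the Cauchy and Student distributions, and the symmetric $\alpha$-stable distributions with $\alpha<2$.

\begin{assumption}\label{scale}
We have $m=\lceil s^\mu\rceil$ and $n=\lceil s^\nu\rceil$ with fixed $\mu>1$ and $\nu>2\mu$, and $s\to\infty$.
\end{assumption}

Let $\mathcal X$ be the set of $s$-sparse vectors with $\|x\|_2\le s^{1/\alpha}$. The bound on the norm is needed only to start the iteration in Subsection \ref{sqalg}. A method \emph{attains the error} $\Err$ if, for every $\ux\in\mathcal X$, its output satisfies $\|\hat x-\ux\|_2\le\Err$ with probability at least $2/3$. Methods may know $s$ and $q$.

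\begin{definition}\label{defsq}(Statistical queries \cite{FGRVX}).
A query is a measurable function $\phi:[0,1]\times\R\to[0,1]$. Put $\pi_x:=\E\,\phi(t_1,f_x(t_1)+\xi_1)$. An answer to the query is valid if it differs from $\pi_{\ux}$ by at most
$$
\max\Big\{\frac1m,\ \sqrt{\frac{\pi_{\ux}(1-\pi_{\ux})}m}\Big\}.
$$
A statistical query (SQ) algorithm is a possibly randomized algorithm that sees only valid answers to adaptively chosen queries. Its guarantee must hold for all valid answers.
\end{definition}

This oracle is known as $\mathrm{VSTAT}(m)$. Its tolerance is the sampling error of an average over $m$ measurements. The queries and the computation between them are unrestricted, so gradient and thresholding methods for convex or nonconvex losses can be expressed in this model.

\begin{definition}\label{defdeg}(Low-degree statistics \cite{Hop,Kun}).
Given $t_1,\ldots,t_m$, a statistic $F(b)$ has degree at most $D$ if it is a finite sum of functions in $L^2(q^{\otimes m})$, each depending on at most $D$ entries of $b$. These functions may depend on all of $t_1,\ldots,t_m$ in an arbitrary way.
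\end{definition}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{noise} and \ref{scale} hold. For all sufficiently large $s$, we have the following.\\
(a) The smallest error attained by any method lies between $c\,\Err_0$ and $C\Err_0$.\\
(b) If $\alpha>2$ or $\mu>2$, a convex program attains $C\Err_0$. If $\alpha=2$ or $\mu=2$, it attains $\Err_0\log^Cs$.\\
(c) If $\alpha<2$ and $\mu<2$, the error $C\Err_\alpha\log^{1/\alpha}s$ is attained by a convex program, and by an SQ algorithm with $O(n\log^2n)$ queries. For every fixed $\epsilon>0$, any SQ algorithm that attains $s^{-\epsilon}\Err_\alpha$ needs more than $n^{c\log n}$ queries.
\end{theorem}

We end this section with three standard tools.

\begin{lemma}\label{rip}(\cite[Theorem 12.31]{FR}).
If $m\ge Ck\log^4n$, then with probability at least $1-1/n$, every $k$-sparse $h$ satisfies
$\frac m2\|h\|_2^2\le\|Ah\|_2^2\le\frac{3m}2\|h\|_2^2$.
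\end{lemma}

\begin{lemma}\label{re}
Let $m\ge CsL^4$ and $\Prob(|\xi_1|\le\sigma)\ge0.9$, and put $I:=\{i:|\xi_i|\le\sigma\}$. With probability at least $1-2/n$,
$$
\sum_{i\in I}(Ah)_i^2\ge\frac m8\|h\|_2^2\qquad\text{whenever }\|h\|_1\le6\sqrt s\,\|h\|_2 .
$$
\end{lemma}
\begin{proof}
By Hoeffding's inequality, $|I|\ge m/2$ with probability at least $1-1/n$. Condition on $\xi$ and apply Lemma \ref{rip} to the rows in $I$, with $k=\min\{n,3600s\}$. Split $h$ into blocks $h^0,h^1,\ldots$ of $k$ entries in decreasing order of magnitude. Then $\sum_{j\ge1}\|h^j\|_2\le\|h\|_1/\sqrt{3600s}\le\|h\|_2/10$. Hence
$$
|I|^{-1/2}\|A_Ih\|_2\ge\big(0.9\sqrt{1/2}-0.1\sqrt{3/2}\big)\|h\|_2\ge\|h\|_2/2 .\qedhere
$$
\end{proof}

\begin{lemma}\label{mean}(cf.\ \cite{Fel}).
Let $Y$ be a known function of one measurement $(t_1,b_1)$ with $|Y|\le B$. Then $O(L)$ queries determine $\E Y$ up to $C(\sqrt{L\,\E Y^2/m}+B/m)$.
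\end{lemma}
\begin{proof}
By treating the positive and negative parts separately, we may assume $Y\ge0$. For $0\le j<\lceil\log_2m\rceil$, put $B_j:=2^{-j}B$ and $Y_j:=Y\mathbf 1\{B_j/2<Y\le B_j\}$. The query $Y_j/B_j$ has mean at most $2\E Y_j^2/B_j^2$, so it determines $\E Y_j$ up to $B_j/m+(2\E Y_j^2/m)^{1/2}$. Sum over $j$ by the Cauchy--Schwarz inequality. The omitted part of $Y$ is at most $B/m$.
\end{proof}

\section{Computational approach}\label{comp}

This section proves the upper bounds. Assumptions \ref{noise} and \ref{scale} are not used here, so the noise may have any distribution. Throughout, $\ux$ is an arbitrary fixed $s$-sparse vector.

\subsection{An estimator with the minimax error}

A robust fidelity reacts weakly to an error $h$ for which $Ah$ is large on only a few rows. We exclude such errors by a majority test on each set of rows where they could concentrate. The resulting problem is nonconvex, and we make no claim that it can be solved efficiently.

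\begin{framed}
\noindent{\bf Algorithm MT: $\ell_1$ minimization with majority tests}
\vskip 1mm\hrule\vskip 1mm
\begin{itemize}
\item[Step 0.] Input $\sigma>0$ and set $\lambda:=20\sigma\sqrt{mL}$.
\item[Step 1.] For $k\ge1$, let $\mathcal F_k$ consist of the sets $E=\{i:|(Az)_i|\ge\theta\}$ such that $z\in\mathbb Z^n$, $\|z\|_1\le k$, $\theta>0$ and $|E|\ge10kL$.
\item[Step 2.] Output a minimizer $\hat x$ of $\|x\|_1$ subject to $\|A^\top\psi_{5\sigma}(b-Ax)\|_\infty\le\lambda$ and
$$
\#\{i\in E:|b_i-(Ax)_i|\le\sigma\}>|E|/2\qquad\text{for all }E\in\textstyle\bigcup_k\mathcal F_k .
$$
\end{itemize}
\end{framed}

\begin{theorem}\label{thmt}
Let $m\ge CsL^4$ and $\Prob(|\xi_1|\le\sigma)\ge0.9$. With probability at least $1-4/n$, Algorithm MT returns a vector with $\|\hat x-\ux\|_2\le C\sigma\sqrt{sL/m}$.
\end{theorem}
\begin{proof}
We first show that $\ux$ is feasible. The family $\mathcal F_k$ depends only on $A$ and has at most $m(2n+1)^k\le e^{kL}$ members. By Hoeffding's inequality, $\ux$ fails the test on a given $E\in\mathcal F_k$ with probability at most $e^{-0.32|E|}\le e^{-3.2kL}$. Thus it passes all tests with probability at least $1-1/n$. The variables $a_j(t_i)\psi_{5\sigma}(\xi_i)$ are centered and bounded by $5\sqrt2\sigma$, so $\|A^\top\psi_{5\sigma}(\xi)\|_\infty\le\lambda$ with probability at least $1-1/n$. We work on these events and on the event of Lemma \ref{re}. The feasible set is closed and nonempty, so $\hat x$ exists.

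Put $h:=\ux-\hat x$ and $v:=Ah$, and assume $h\ne0$. From $\|\hat x\|_1\le\|\ux\|_1$ we get $\|h\|_1\le2\sqrt s\|h\|_2$. Since two majorities intersect, every $E\in\bigcup_k\mathcal F_k$ contains an index with $|v_i|\le2\sigma$.

We claim that
\begin{equation}\label{level}
\#\{i:|v_i|\ge u\}\le CL^2\|h\|_1^2/u^2\qquad\text{for all }u\ge4\sigma .
\end{equation}
The set is empty if $u>\sqrt2\|h\|_1$. Otherwise we use Maurey's empirical method, as in \cite{RV}. Let $k:=\lceil64L\|h\|_1^2/u^2\rceil$. Let $z$ be a sum of $k$ independent vectors, each equal to $\operatorname{sign}(h_j)$ times the $j$th unit vector with probability $|h_j|/\|h\|_1$. The vector $\tilde v:=k^{-1}\|h\|_1Az$ has mean $v$, and Hoeffding's inequality gives
$$
\Prob(\|\tilde v-v\|_\infty\ge u/4)\le2me^{-L}<1 .
$$
Fix $z$ outside this event. The set $E:=\{i:|\tilde v_i|\ge3u/4\}$ contains every $i$ with $|v_i|\ge u$, and $|v_i|>u/2\ge2\sigma$ on $E$. Hence $E\notin\mathcal F_k$, which means $|E|<10kL$. This proves (\ref{level}).

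Let $u_0:=\max\{4\sigma,\|h\|_2/8\}$. Since $\|v\|_\infty\le\sqrt2\|h\|_1\le23\sqrt s\,u_0$, summing (\ref{level}) over the levels $u=2^ju_0$ gives
$$
\sum_{i:\,|v_i|\ge u_0}v_i^2\le CsL^3\|h\|_2^2\le\frac m{16}\|h\|_2^2 .
$$
By Lemma \ref{re}, it follows that
\begin{equation}\label{small}
\sum_{i\in I,\ |v_i|<u_0}v_i^2\ge\frac m{16}\|h\|_2^2 .
\end{equation}
In particular $u_0\ge\|h\|_2/4$, and so $u_0=4\sigma$. The product $(\psi_{5\sigma}(\xi_i+v_i)-\psi_{5\sigma}(\xi_i))v_i$ is always nonnegative, and it equals $v_i^2$ for the indices in (\ref{small}). Therefore
$$
\frac m{16}\|h\|_2^2\le\langle A^\top\psi_{5\sigma}(b-A\hat x)-A^\top\psi_{5\sigma}(\xi),h\rangle\le2\lambda\|h\|_1\le4\lambda\sqrt s\|h\|_2 ,
$$
which is the desired bound.
\end{proof}

\subsection{The Huber fidelity}

We turn to efficient methods. Let $V(\tau):=\E\min\{\xi_1^2,\tau^2\}$. We call $\tau>0$ \emph{admissible} if
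\begin{equation}\label{adm}
\frac{V(\tau)}{\tau^2}\le c_1\min\Big\{1,\frac m{s^2L}\Big\},
\end{equation}
where $c_1$ is a sufficiently small absolute constant. The left-hand side decreases to zero as $\tau$ grows. So admissible values exist, and every larger value is admissible too. An admissible $\tau$ satisfies $\Prob(|\xi_1|\ge\tau/2)\le4c_1\le0.1$. The next proof follows the usual analysis of regularized Huber regression, see e.g.\ \cite{SZF}.

\begin{theorem}\label{thhuber}
Let $m\ge CsL^4$ and let $\tau$ be admissible. In (\ref{model}), take $\Theta(e):=\sum_iH_\tau(e_i)$, $\lambda:=4(\sqrt{mV(\tau)L}+\tau L)$ and $\beta\in[0,1]$. With probability at least $1-3/n$, every stationary point satisfies
$$
\|\hat x-\ux\|_2\le\frac{24\lambda\sqrt s}m<\frac{\tau}{18\sqrt s}.
$$
\end{theorem}
\begin{proof}
The second inequality holds because $\lambda s/(m\tau)\le4(\sqrt{c_1}+sL/m)<1/432$. The variables $a_j(t_i)\psi_\tau(\xi_i)$ are centered, have variance $V(\tau)$, and are bounded by $\sqrt2\tau$. By Bernstein's inequality, $\|A^\top\psi_\tau(\xi)\|_\infty\le\lambda/2$ with probability at least $1-1/n$. We also use Lemma \ref{re} with $\sigma=\tau/2$.

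Put $h:=\ux-\hat x$ and $v:=Ah$. The subgradient $y$ in (\ref{stat}) satisfies $\langle y,h\rangle\le\|\ux\|_1-\|\hat x\|_1\le2\sqrt s\|h\|_2-\|h\|_1$. Hence
$$
0\le G:=\langle\psi_\tau(\xi+v)-\psi_\tau(\xi),v\rangle\le3\lambda\sqrt s\|h\|_2-\frac\lambda2\|h\|_1 .
$$
It follows that $\|h\|_1\le6\sqrt s\|h\|_2$ and $\|v\|_\infty\le9\sqrt s\|h\|_2$. All terms of $G$ are nonnegative, and the $i$th term is at least $\min\{v_i^2,\tau|v_i|/2\}$ if $|\xi_i|\le\tau/2$. Lemma \ref{re} now gives
$$
\frac m8\|h\|_2\min\Big\{\|h\|_2,\frac\tau{18\sqrt s}\Big\}\le G\le3\lambda\sqrt s\|h\|_2 .
$$
Together with the second inequality of the theorem, this proves the first.
\end{proof}

\subsection{A statistical query algorithm}\label{sqalg}

To obtain an upper bound within the model of Definition \ref{defsq}, we use iterative hard thresholding \cite{BD} with a decreasing Huber parameter.

\begin{framed}
\noindent{\bf Algorithm HT: Hard thresholding with statistical queries}
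\vskip 1mm\hrule\vskip 1mm
\begin{itemize}
\item[Step 0.] Input an admissible $\tau_*$ and $R_0\ge\|\ux\|_2$. Set $x^0:=0$ and $k:=0$.
\item[Step 1.] Set $\tau:=4\sqrt sR_k$. If $\tau<\tau_*$, output $\hat x:=x^k$.
\item[Step 2.] For each $j$, use Lemma \ref{mean} to compute an estimate $y_j$ of
$$\bar y_j:=\E\big[\psi_\tau(b_1-f_{x^k}(t_1))\,a_j(t_1)\big].$$
\item[Step 3.] Let $x^{k+1}$ keep the $s$ entries of $x^k+y$ of largest magnitude. Set $R_{k+1}:=R_k/2$ and $k:=k+1$, and go to Step 1.
\end{itemize}
\end{framed}

\begin{theorem}\label{thht}
Let $m\ge CsL$. For all valid answers, $\|x^k-\ux\|_2\le R_k$ for every $k$. In particular, $\|\hat x-\ux\|_2\le\tau_*/(4\sqrt s)$. Each iteration uses $O(nL)$ queries.
\end{theorem}
\begin{proof}
Suppose that $h:=\ux-x^k$ satisfies $\|h\|_2\le R_k$ and that $\tau\ge\tau_*$. Since $h$ is $2s$-sparse, $|f_h|\le2\sqrt sR_k=\tau/2$. On $[-\tau/2,\tau/2]$, the function $\Gamma(u):=\E\psi_\tau(\xi_1+u)$ has slopes in $[1-4c_1,1]$. Thus $|\Gamma(f_h)-\Gamma(0)-f_h|\le4c_1|f_h|$. Since $\bar y_j=\int(\Gamma(f_h)-\Gamma(0))a_j$, Bessel's inequality yields $\|\bar y-h\|_2\le4c_1R_k$.

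The variable in Step 2 is bounded by $\sqrt2\tau$ and has second moment at most $4(V(\tau)+R_k^2)$. By (\ref{adm}), $V(\tau)\le16c_1R_k^2m/(sL)$. So Lemma \ref{mean} gives
$$
\sqrt s\,\|y-\bar y\|_\infty\le C\big(\sqrt{c_1}+\sqrt{sL/m}+s/m\big)R_k\le R_k/20 .
$$
Let $S$ be the union of the supports of $\ux$ and $x^{k+1}$. As $x^{k+1}$ is a best $s$-sparse approximation of $x^k+y=\ux+(y-h)$, we obtain
$$
\|x^{k+1}-\ux\|_2\le2\|(y-h)_S\|_2\le2\big(4c_1+\sqrt2/20\big)R_k\le R_k/2 .\qedhere
$$
\end{proof}

\section{Computational barrier}\label{lower}

In Subsections \ref{hard}--\ref{convex}, Assumptions \ref{noise} and \ref{scale} hold with $\alpha<2$ and $\mu<2$, the number $\epsilon>0$ is fixed, and $s$ is sufficiently large.

\subsection{Construction of the hard signals}\label{hard}

Fix $\delta\in(0,1/4)$ with $\delta+8\delta/\alpha\le\epsilon$. Put $d:=\lceil2/\alpha\rceil$, and fix an integer $W\ge2$ with $4d\le(2dW)^\delta$. Let $r$ and $D$ be the largest integers such that
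$$
(2dW)^r\le s^{1-\delta},\qquad(2W)^D\le s^\delta .
$$
Both are of order $\log s$. We set
$$
N:=\Big\lfloor\frac n{4rdW}\Big\rfloor,\quad J:=\lceil128D^2\log(2n)\rceil,\quad T:=\Big(\frac{s^{2-8\delta}}m\Big)^{1/\alpha},\quad\rho:=\Big(\frac2W\Big)^r .
$$
Since $2/W\le(2dW)^{-(1-\delta)}$ and $(1-\delta)^2>1-2\delta$, we have
\begin{equation}\label{rho}
\rho\le s^{-1+2\delta}.
\end{equation}

\begin{lemma}\label{freq}
There are integers $\kappa_1,\ldots,\kappa_J\in(n/4,3n/4]$ such that, with $\chi(u):=J^{-1}\sum_l\cos(2\pi\kappa_lu)$, the set $U:=\{u\in\R/\mathbb Z:|\chi(u)|>1/(4D)\}$ has measure $|U|\le25D/n$.
\end{lemma}
\begin{proof}
Choose the $\kappa_l$ independently and uniformly among these integers, of which there are at least $n/3$. If $\|u\|_\T\ge12D/n$, then $|\E\chi(u)|\le1/(8D)$ by (\ref{geom}). Hoeffding's inequality then gives $\Prob(u\in U)\le2e^{-J/(128D^2)}\le1/n$. Thus $\E|U|\le(24D+1)/n$.
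\end{proof}

We fix such integers. Let
$$
K(u):=\Big|\frac1W\sum_{j=0}^{W-1}e^{2\pi\mathrm{i}ju}\Big|^2
$$
be the Fej\'er kernel, normalized so that $0\le K\le1=K(0)$. Its Fourier coefficients lie in $[0,1/W]$ and vanish outside $(-W,W)$. Take $k_1,\ldots,k_r$ uniform on $\{1,\ldots,N\}$ and $\gamma_1,\ldots,\gamma_J$ standard Gaussian, all independent. Define
\begin{equation}\label{prior}
w(t):=\prod_{j=1}^rK(k_jt)^d,\qquad g(t):=\frac1{\sqrt J}\sum_{l=1}^J\gamma_l\,a_{\kappa_l}(t),\qquad f_x:=T\,w\,g .
\end{equation}
The factor $w$ is a variant of the classical Riesz product. It is concentrated on a Bohr set, where all $\|k_jt\|_\T$ are small.

\begin{lemma}\label{signal}
Formula (\ref{prior}) defines a random $s$-sparse vector $x\in\R^n$, which lies in $\mathcal X$ with probability $1-o(1)$. For every fixed $z\in\R^n$,
$$
\Prob(\|x-z\|_2\le s^{-\epsilon}\Err_\alpha)\le2s^{-\delta}.
$$
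\end{lemma}
\begin{proof}
The trigonometric polynomial $w$ has degree less than $n/4$. It has at most $(2dW)^r\le s^{1-\delta}$ nonzero Fourier coefficients $\hat w(j)$, which are nonnegative and sum to $w(0)=1$. Since $wa_{\kappa_l}=\sum_j\hat w(j)a_{\kappa_l+j}$ and all these indices lie in $\{1,\ldots,n\}$, the vector $x$ is well defined. It has at most $Js^{1-\delta}\le s$ nonzero entries.

Given $k_1,\ldots,k_r$, the vector $x$ is centered Gaussian with some covariance $\Sigma$. We have $\E g(t)^2=1+\chi(2t)$, and $w^2$ has degree less than $n/2<2\kappa_l$. Hence
$$
\operatorname{tr}\Sigma=T^2\int_0^1w^2=T^2\sum_j\hat w(j)^2\in[T^2/s,\,T^2].
$$
As $T=o(s^{1/\alpha})$, Markov's inequality shows that $x\in\mathcal X$ with probability $1-o(1)$. For $R>0$, a Gaussian integral gives, conditionally on $k_1,\ldots,k_r$,
$$
\Prob(\|x-z\|_2\le R)\le\sqrt e\ \E e^{-\|x-z\|_2^2/(2R^2)}\le\sqrt e\,\det(\mathbf I+\Sigma/R^2)^{-1/2}\le\frac{2R}{\sqrt{\operatorname{tr}\Sigma}} .
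$$
It remains to take $R=s^{-\delta}T/\sqrt s\ge s^{-\epsilon}\Err_\alpha$.
\end{proof}

\subsection{A moment estimate}

The first lemma measures how well the noise hides a Gaussian shift. This is where the heavy tail enters.

\begin{lemma}\label{mask}
Let $G$ be standard Gaussian, and put $M_v(u):=\E|q(u-vG)/q(u)-1|$ for $v\ge0$. Then $\|M_v\|_{L^2(q)}\le Cv^{\alpha/2}$.
\end{lemma}
\begin{proof}
Let $v\le1$. Since $\log q$ is $C_0$-Lipschitz, $M_v(u)\le\E(e^{C_0v|G|}-1)\le Cv\le Cv^{\alpha/2}$.

Now let $v\ge1$. For $|u|>2$, we split according to whether $|vG|\le|u|/2$ and get
$$
\E q(u-vG)\le C_0(1+|u|/2)^{-1-\alpha}+v^{-1}e^{-u^2/(8v^2)}\le Cv^\alpha|u|^{-1-\alpha}.
$$
For $|u|\le2$ we have $\E q(u-vG)\le C_0$. The lower bound on $q$ therefore gives $M_v\le Cv^\alpha$ everywhere. Since $\int M_vq\le2$, we conclude that $\int M_v^2q\le Cv^\alpha$.
\end{proof}

We call a family of points $(t_i)$ \emph{separated} if, modulo one, $t_i+t_j\notin U$ for all $i,j$ and $t_i-t_j\notin U$ for all $i\ne j$. We call it \emph{dissociated} if $\|\sum_ic_it_i\|_\T\ge s^\delta/N$ for every nonzero integer vector $(c_i)$ with all $|c_i|<W$. The centered likelihood ratio of one measurement is
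$$
\Delta_x(t,u):=\frac{q(u-f_x(t))}{q(u)}-1 .
$$
We write $\E_x$ for the expectation over the signal (\ref{prior}).

\begin{lemma}\label{key}
There is a constant $C$ such that the following holds with $\Lambda:=CT^\alpha$. Let $(t_i)_{i\in S}$ be separated with $|S|\le D$, and let $(t_i)_{i\in I}$ be dissociated for some $I\subseteq S$. Then, as a function of $(b_i)_{i\in S}$,
$$
\Big\|\E_x\prod_{i\in S}|\Delta_x(t_i,b_i)|\Big\|_{L^2(q^{\otimes S})}\le\Lambda^{|S|/2}\rho^{|I|}.
$$
\end{lemma}
\begin{proof}
The Gaussian vector $(g(t_i))_{i\in S}$ has covariances $\chi(t_i-t_j)+\chi(t_i+t_j)$. By separation, this matrix differs from the identity by at most $1/(2D)$ in each entry, so its eigenvalues lie in $[1/2,3/2]$. The density of the vector is therefore at most $2^{|S|}$ times the density of $\mathcal N(0,2\mathbf I)$. For fixed $k=(k_1,\ldots,k_r)$, this gives
$$
\E_\gamma\prod_{i\in S}|\Delta_x(t_i,b_i)|\le\prod_{i\in S}2M_{v_i}(b_i),\qquad v_i:=\sqrt2\,Tw(t_i).
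$$
We apply Minkowski's inequality to the average over $k$, and then Lemma \ref{mask}. Since $d\alpha/2\ge1$ and $0\le K\le1$, the norm in the lemma is at most
$$
\Lambda^{|S|/2}\,\E_k\prod_{i\in S}w(t_i)^{\alpha/2}\le\Lambda^{|S|/2}\Big(\E_{k_1}\prod_{i\in I}K(k_1t_i)\Big)^r .
$$
If $I$ is empty, we are done. Otherwise, expand each $K$ in its Fourier series. There are at most $(2W)^D\le s^\delta$ terms, indexed by vectors $(c_i)_{i\in I}$, and each has a coefficient in $[0,W^{-|I|}]$. For a nonzero vector, (\ref{geom}) and dissociation give $|\E_{k_1}e^{2\pi\mathrm{i}k_1\sum_ic_it_i}|\le s^{-\delta}/2$. Hence
$$
\E_{k_1}\prod_{i\in I}K(k_1t_i)\le2W^{-|I|}\le(2/W)^{|I|},
$$
and the result follows from the definition of $\rho$.
\end{proof}

A random family fails to be dissociated with a probability that is only polynomially small. To reach a superpolynomial bound, we discard the offending points one at a time. Given at most $D$ points, scan them in order. Put $i$ into the \emph{greedy set} $I$ if $t_i$, together with the points already accepted, forms a separated and dissociated family.

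\begin{lemma}\label{greedy}
Let $t_1,\ldots,t_j$ be independent and uniform, where $j\le D$, and let $I$ be their greedy set. Put $\zeta:=s^{3\delta}/n$. For any measurable $Y:[0,1]\to[0,\infty)$ and any $B\ge0$,
$$
\E\Big[B^{\,j-|I|}\prod_{i\in I}Y(t_i)\Big]\le\big(\E Y(t_1)+B\zeta\big)^j .
$$
\end{lemma}
\begin{proof}
Condition on $t_1,\ldots,t_{i-1}$. Every nonzero integer multiple of $t_i$ is uniform modulo one. There are at most $s^\delta$ new conditions for dissociation and at most $2D$ new conditions for separation. So $i$ is rejected with conditional probability at most $2s^{2\delta}/N+2D|U|\le\zeta$. Now bound the product by $\prod_i(Y(t_i)+B\mathbf 1\{i\notin I\})$ and integrate over $t_j,\ldots,t_1$ in turn.
\end{proof}

\subsection{Statistical queries and low-degree tests}

\begin{theorem}\label{thlow}
Let $x$ be the random signal (\ref{prior}). There is $c>0$ with the following properties.\\
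(a) Let $\ux=x$. For every SQ algorithm with at most $n^{c\log n}$ queries, there are valid answers for which $\|\hat x-\ux\|_2>s^{-\epsilon}\Err_\alpha$ with probability $1-o(1)$.\\
(b) Given $t_1,\ldots,t_m$, let $\E_0$ and $\E_1$ refer to the cases $\ux=0$ and $\ux=x$, respectively. With probability $1-o(1)$ over $t_1,\ldots,t_m$, every statistic $F$ of degree at most $c\log n$ satisfies
$$
|\E_1F-\E_0F|\le s^{-c}\sqrt{\operatorname{Var}_0F}.
$$
\end{theorem}
\begin{proof}
By the choice of $T$, we have $m\Lambda=Cs^{2-8\delta}$.

(a) Fix a query $\phi$. We show that its mean $\pi_0$ under the zero signal is a valid answer for almost all of the signals $x$. Replacing $\phi$ by $1-\phi$ if necessary, we may assume $\pi_0\le1/2$. We have
$$
|\pi_x-\pi_0|\le\int_0^1Z_x(t)\,dt,\qquad Z_x(t):=\int\phi(t,u)\,|\Delta_x(t,u)|\,q(u)\,du\le2 .
$$
Raise this to the power $D$, and write the power as an expectation over independent uniform points $t_1,\ldots,t_D$. Let $I$ be their greedy set. We bound the factors outside $I$ by $2$. For the others, the Cauchy--Schwarz inequality and Lemma \ref{key} with $S=I$ give
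$$
\E_x\prod_{i\in I}Z_x(t_i)\le\prod_{i\in I}\rho\sqrt\Lambda\,\|\phi(t_i,\cdot)\|_{L^2(q)} .
$$
Since $\phi^2\le\phi$, we have $\E\|\phi(t_1,\cdot)\|_{L^2(q)}\le\sqrt{\pi_0}$. Lemma \ref{greedy} therefore yields
$$
\E_x|\pi_x-\pi_0|^D\le\big(\rho\sqrt{\Lambda\pi_0}+2\zeta\big)^D .
$$
By (\ref{rho}), $s^\delta\rho\sqrt\Lambda\le Cs^{-\delta}/\sqrt m$. Also $s^\delta\zeta=o(1/m)$, because $\nu-\mu>1>4\delta$. So Markov's inequality shows that, with probability at least $1-s^{-\delta D}$,
\begin{equation}\label{close}
|\pi_x-\pi_0|\le\theta\big(\sqrt{\pi_0/m}+1/m\big),
\end{equation}
where $\theta=o(1)$ does not depend on $\phi$. Note that
$$
\sqrt{\pi_0/m}\le\sqrt{\pi_x/m}+|\pi_x-\pi_0|/2+1/(2m).
$$
Hence (\ref{close}) implies $|\pi_x-\pi_0|\le2\theta\sqrt{\pi_x/m}+3\theta/m$ and $\pi_x\le3/4$. Thus $\pi_0$ is a valid answer.

Let the oracle answer $\pi_0$ whenever this is valid, and $\pi_x$ otherwise. Fix the random seed of the algorithm, and consider the run in which each query is answered by its own $\pi_0$. The queries and the output $z$ of this run do not depend on $x$. If there are at most $s^{\delta D/2}$ queries, then the actual run coincides with this one with probability at least $1-s^{-\delta D/2}$. By Lemma \ref{signal}, $\|x-z\|_2>s^{-\epsilon}\Err_\alpha$ with probability at least $1-2s^{-\delta}$. Averaging over the seed proves (a), since $s^{\delta D/2}\ge n^{c\log n}$.

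(b) Let $\Omega$ be the event that the whole family $t_1,\ldots,t_m$ is separated. Since $\nu>2\mu$, it has probability at least $1-2m^2|U|=1-o(1)$. For $|S|\le D$, put $\Delta_S(b):=\E_x\prod_{i\in S}\Delta_x(t_i,b_i)$. On $\Omega$ these functions are square integrable by Lemma \ref{key}. Each $\Delta_x(t_i,\cdot)$ has mean zero under $q$. So $\Delta_S$ is orthogonal to every function that does not depend on some $b_i$ with $i\in S$. In particular, the $\Delta_S$ are mutually orthogonal.

The likelihood ratio of $(b_i)_{i\in S}$ is $\sum_{S'\subseteq S}\Delta_{S'}$. Hence every $F$ of degree at most $D$ satisfies
$$
|\E_1F-\E_0F|=\Big|\sum_{1\le|S|\le D}\langle F-\E_0F,\Delta_S\rangle\Big|\le\sqrt{X\operatorname{Var}_0F},\qquad X:=\sum_{1\le|S|\le D}\|\Delta_S\|^2,
$$
where inner products and norms are those of $L^2(q^{\otimes m})$. On $\Omega$, Lemma \ref{key} gives $\|\Delta_S\|^2\le\Lambda^{|S|}\rho^{2|I|}$, where $I$ is the greedy set of $(t_i)_{i\in S}$. Both $\rho^2$ and $\zeta$ are at most $s^{-2+4\delta}$. By Lemma \ref{greedy},
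$$
\E[X\mathbf 1_\Omega]\le\sum_{j=1}^D\big(m\Lambda(\rho^2+\zeta)\big)^j\le Cs^{-4\delta}.
$$
Thus $X\le s^{-2\delta}$ with probability $1-o(1)$, which proves (b).
\end{proof}

By Lemma \ref{signal} with $z=0$, the signal in (b) has norm greater than $s^{-\epsilon}\Err_\alpha$ with probability $1-o(1)$. So low-degree statistics cannot separate a signal of this size from no signal at all.

\begin{remark}\label{outliers}
Fix $\eta\in(0,1)$ and let $q=(1-\eta)q_0+\eta q_1$. Here $q_0$ is a smooth density supported in $[-1,1]$, and $q_1$ is the Student density with $\alpha$ degrees of freedom. This is bounded noise with a fraction $\eta$ of random outliers, and it satisfies Assumption \ref{noise}. For small $\alpha$, the error $\Err_\alpha$ exceeds any prescribed power of $s$. Thus, for uniformly random sample points, efficient SQ algorithms cannot lower the exponent $2$ in the sample size of \cite{CD}, even if the noise may be amplified by a polynomial factor.
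\end{remark}

\begin{remark}
Theorem \ref{thlow} also holds for the coherent oversampled DCT matrix with entries $\sqrt2\cos(2\pi jt_i/P)$, where $P$ is a fixed positive integer. Indeed, its columns with $P\mid j$ form a matrix of type (\ref{dct}).
\end{remark}

\subsection{Convex data fidelities}\label{convex}

We now consider model (\ref{model}) on the actual measurements. We call $\Theta$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. This includes every $\ell_p$-norm and every Huber fidelity.

The next theorem concerns stationary points with at most $m+1$ nonzero entries. For $\beta>0$ these include all local minimizers. Indeed, if the support of $\hat x$ is larger, it carries a nonzero $z$ with $Az=0$ and $\langle\hat x,z\rangle=0$. Near $\hat x$ along this direction, the $\ell_1$-norm is affine and the $\ell_2$-norm strictly increases on both sides. So the objective decreases on one side. For $\beta=0$ they include all extreme points of the solution set, as one sees by requiring $\langle\operatorname{sign}\hat x,z\rangle=0$ instead.

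\begin{theorem}\label{thconvex}
Let $\ux_j=\Err_\alpha$ for $j\le s$ and $\ux_j=0$ otherwise. With probability $1-o(1)$, the following holds simultaneously for all symmetric convex $\Theta:\R^m\to\R$, all $\lambda>0$ and all $\beta\in[0,1]$. Every stationary point of (\ref{model}) with at most $m+1$ nonzero entries satisfies $\|\hat x-\ux\|_2>s^{-\epsilon}\Err_\alpha$.
\end{theorem}
\begin{proof}
Put $\omega_i:=|s^{-1}\sum_{j\le s}a_j(t_i)|$ and $\theta_1:=(m/L^2)^{1/\alpha}$. We first show that four events hold with probability $1-o(1)$:
\begin{itemize}
\item[(i)] $AA^\top\succeq\frac n2\mathbf I$;
\item[(ii)] $\|Ah\|_2^2\le CmL^4\|h\|_2^2$ for all $3m$-sparse $h$;
\item[(iii)] $\sum_i\omega_i(1+|\xi_i|^{\alpha/2})\le L^2m/s$ and $\sum_i\omega_i^2\le L^2m/s$;
\item[(iv)] $\#\{i:|\xi_i|>2\theta\}\ge cm\theta^{-\alpha}$ for all $\theta\in[1,\theta_1]$.
\end{itemize}
With probability $1-O(1/L)$, the $2m$ points $\pm t_i$ are at least $1/(m^2L)$ apart modulo one. We have $(AA^\top)_{ij}=\sum_{l\le n}[\cos2\pi l(t_i-t_j)+\cos2\pi l(t_i+t_j)]$. So (\ref{geom}) bounds the absolute row sums of $AA^\top-n\mathbf I$ by $Cm^2L^2=o(n)$, which gives (i). For (ii), append independent rows to $A$ until Lemma \ref{rip} applies with $k=3m$. For (iii), use Markov's inequality with $\E\omega_i\le CL/s$, which follows from (\ref{geom}), together with $\E\omega_i^2=1/s$ and $\E|\xi_i|^{\alpha/2}<\infty$. For (iv), apply Chernoff's bound at the dyadic values of $\theta$, where the expected counts are at least $cL^2$.

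Decreasing $\epsilon$ if necessary, we may assume that $\theta_0:=s^{-\epsilon/2}(s^2/m)^{1/\alpha}\ge1$. Suppose that $h:=\ux-\hat x$ satisfies $\|h\|_2\le s^{-\epsilon}\Err_\alpha$. Put $v:=Ah$ and $e:=b-A\hat x=\xi+v$. By (ii),
\begin{equation}\label{vsmall}
\|v\|_2^2\le\theta_0^2\,m/s .
\end{equation}
Let $\bar u:=u/\lambda$, with $u$ from (\ref{stat}). Then $\|A^\top\bar u\|_\infty\le2$, so $\|\bar u\|_2\le3$ by (i). Moreover, $\hat x_j>0$ for all $j\le s$. Averaging the first $s$ equations of (\ref{stat}) gives
\begin{equation}\label{half}
\sum_i\omega_i|\bar u_i|\ge1-\beta/\sqrt s\ge1/2 .
\end{equation}

For every signed permutation $P$ we have $\langle u,Pe-e\rangle\le\Theta(Pe)-\Theta(e)=0$. It follows that $|\bar u_j|\ge|\bar u_i|$ whenever $|e_j|>|e_i|$. For $\theta\ge\theta_0$, (\ref{vsmall}) gives
$$
\#\{j:|v_j|>\theta\}\le\frac ms\Big(\frac{\theta_0}\theta\Big)^2\le\frac ms\Big(\frac{\theta_0}\theta\Big)^\alpha\le s\,\theta^{-\alpha}.
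$$
By (iv) and $s=o(m)$, at least $cm\theta^{-\alpha}$ entries of $e$ exceed $\theta$ in magnitude when $\theta\in[\theta_0,\theta_1]$.

Fix $i$ and take $\theta:=\max\{\theta_0,|e_i|\}$. If $\theta\le\theta_1$, these facts give $cm\theta^{-\alpha}\bar u_i^2\le\|\bar u\|_2^2\le9$. If $\theta>\theta_1$, then $|\bar u_i|\le3\le3L\theta^{\alpha/2}/\sqrt m$. In both cases,
$$
|\bar u_i|\le\frac{CL}{\sqrt m}\,\theta^{\alpha/2}\le\frac{CL}{\sqrt m}\,\theta_0^{\alpha/2}\Big(2+|\xi_i|^{\alpha/2}+\frac{|v_i|}{\theta_0}\Big).
$$
Using (iii), (\ref{vsmall}) and the Cauchy--Schwarz inequality, we obtain
$$
\sum_i\omega_i|\bar u_i|\le CL^3\theta_0^{\alpha/2}\sqrt m/s=CL^3s^{-\epsilon\alpha/4}=o(1).
$$
This contradicts (\ref{half}).
\end{proof}

The event in Theorem \ref{thconvex} does not depend on $\Theta$, $\lambda$ or $\beta$. Hence the bound persists when these are selected from the data, or even with knowledge of $\ux$.

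\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Under Assumption \ref{scale}, we have $m\ge CsL^4$ for large $s$, and $L$, $\log n$ and $\log(n/s)$ are all of order $\log s$.

(a) The upper bound is Theorem \ref{thmt}. For the lower bound, put $q_u:=q(\cdot-u)$. Assumption \ref{noise} gives $|\log(q_u/q)|\le C_0|u|$ and $\int|q_u-q|\le C_0|u|$. Thus the Kullback--Leibler divergence of $q_u$ from $q$ is at most $\int(q_u-q)\log(q_u/q)\le C_0^2u^2$. The divergence between the data of two signals $x$ and $x'$ is therefore at most $C_0^2m\|x-x'\|_2^2$.

There are at least $(n/4s)^{s/2}$ subsets of $\{1,\ldots,n\}$ of size $s$ whose pairwise intersections have size less than $s/2$ \cite[Lemma 10.12]{FR}. Multiply their indicator vectors by $\theta:=c\sqrt{\log(n/s)/m}$. The resulting vectors lie in $\mathcal X$, and their mutual distances are between $\theta\sqrt s$ and $\theta\sqrt{2s}$. For small $c$, Fano's inequality shows that no method attains the error $\theta\sqrt s/3$.

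(b) We apply Theorem \ref{thhuber} with $\beta=0$. Its bound is at most $C\Err_0(\sqrt{V(\tau)}+\tau\sqrt{L/m})$. Put $B:=\max\{1,s^2L/m\}$. If $\mu>2$, a large constant $\tau$ is admissible. If $\alpha>2$, then $V$ is bounded and $\tau=C\sqrt B$ is admissible. Both cases give the error $C\Err_0$. If $\alpha=2$, then $V(\tau)\le C\log(2+\tau)$ and $\tau=C\sqrt{BL}$ is admissible, which gives $C\Err_0\sqrt L$. If $\alpha<2$, then $V(\tau)\le C\tau^{2-\alpha}$, so
\begin{equation}\label{tau}
\tau=CB^{1/\alpha}
\end{equation}
is admissible. For $\mu=2$ this is at most $CL^{1/\alpha}$, which proves the remaining case.

(c) Take $\tau=\tau_*$ as in (\ref{tau}), and $R_0=s^{1/\alpha}$. Theorems \ref{thhuber} and \ref{thht} bound the error by $\tau/\sqrt s\le C\Err_\alpha L^{1/\alpha}$, and Algorithm HT stops after $O(\log s)$ iterations. The lower bound follows from Theorem \ref{thlow}(a) by averaging, since $x\in\mathcal X$ with probability $1-o(1)$.
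\end{proof}

\section{Conclusions}\label{con}

For random DCT measurements, a suitable convex data fidelity gives the usual error $\sqrt{s\log n/m}$ as long as the noise has finite variance. For a tail index $\alpha<2$, the data still determine the signal to this accuracy, but the efficient methods considered here meet the larger error (\ref{rate}). In terms of sample size, nearly $s$ measurements contain enough information for a bounded error. Efficient statistical query algorithms and the models (\ref{model}) need $s^{2-\alpha/2+o(1)}$ measurements, which is $s^{3/2+o(1)}$ for Cauchy noise.

Three questions remain open. First, we have no reduction from a standard problem such as planted clique, which would extend the barrier conditionally to all polynomial-time algorithms. Second, the condition $\nu>2\mu$ excludes nearly coincident sample points. Comparing the values at such points can expose outliers \cite{KKP,CD}, so the picture may change for smaller $n$. Third, our hard family uses only $n^{O(\log n)}$ different factors $w$, and we do not know whether quasi-polynomial time suffices to reach the minimax error for every sparse signal.

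\end{document}
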